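\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\sqw}{sq}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Resolving Edges with One Sinusoidal Hidden Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A \textit{sinusoidal} MLP is an analytic function, but the images and shapes that it is asked to store have \textit{edges}. We show that edges have a subpolynomial cost, already for a layer of input sines followed by a single hidden layer with weights in $[-1,1]$. Consider a signal made of $N$ polynomial patches, placed on arbitrary cells of an octree and cut by curved edges. It is reproduced at scale $\eps$, with no Gibbs overshoot, by a network of width $\sqrt N\,\eps^{-o(1)}$ whose input frequencies are drawn in advance and frozen.

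The proof reads the input neurons as \textit{residues} of the pixel coordinates and tests the sign of a polynomial by a recursion of Behrend--Rankin type. As an application, we find the exact exponent of the width required by piecewise smooth signals, for every dimension and smoothness: the width is the \textit{square root of the metric entropy}, up to a subpolynomial factor. For $C^\infty$ edges the error decays faster than any power of the width. The square wave needs width $O(\log^3(1/\eps))$, against $\eps^{-2}$ terms for any harmonic sum. Finally, every deep sine or ReLU network of fixed size, with weights up to $1/\eps$, collapses into one sinusoidal hidden layer of width $\eps^{-o(1)}$.
\end{abstract}
\maketitle

\section{Introduction}

A \textit{neural field} stores a signal, such as an image or the occupancy function of a solid, in the weights of a network. Since the work of Sitzmann et al.~\cite{siren}, the sine has been a standard activation for this task, because small sinusoidal networks reproduce fine detail. We ask how small they can be.

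We study the architecture of Novello~\cite{novello}, on the cube $\I=[0,1)^d$:
\begin{align}\label{e-network}
f(x)=\sum_{i=1}^n c_i\sin\Big(\sum_{j=1}^n a_{ij}\sin\big(\ip{\omega_j}{x}+\varphi_j\big)+b_i\Big).
\end{align}
In his terminology, the inner sines are the \textit{input neurons}, the outer sines form the single \textit{hidden layer}, and $n$ is the \textit{width}. We call $f$ a \textit{bounded network} if $|a_{ij}|\le1$ and $|c_i|\le1$. The frequencies $\omega_j\in\R^d$ and the biases are unrestricted.

Novello expanded $f$ as a harmonic sum and bounded its amplitudes, which are products of Bessel functions (see also~\cite{yuce,tuner}). With $\omega_\bk=\sum_jk_j\omega_j$,
\begin{align}\label{e-bessel}
f(x)=\sum_{\bk\in\Z^n}\sum_{i=1}^n c_i\prod_{j=1}^nJ_{k_j}(a_{ij})\,\sin\big(\ip{\omega_\bk}{x}+\ip{\bk}{\varphi}+b_i\big),
\end{align}
and $|J_k(a)|\le |a/2|^{|k|}/|k|!$. He proposed this abundance of frequencies as the reason for the \textit{compactness} of sinusoidal networks. Counting them led him to a formula in which the width is logarithmic in the number of target frequencies. He also trained a network of width $5$ that fits the square wave with less ringing than $92$ Fourier terms.

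However, the exponentially many amplitudes in Equation~\ref{e-bessel} are tied to about $n^2$ weights, so the expansion does not say which signals are compressed. Edges are the critical case. A sigmoid or a pair of ReLUs makes a sharp edge from a large weight, whereas a sine with a large weight only oscillates faster.

The results on edges closest to ours rely on depth. Davis, Motamed, and Runborg~\cite{dmr} proved that Fourier residual networks converge faster than any algebraic rate to piecewise smooth functions of \textit{one} variable, as the depth tends to infinity. Their step function has $L^p$ error $O(2^{-L/p})$ with $L$ layers of one neuron. For ReLU networks, Petersen and Voigtlaender~\cite{pv} obtained the optimal number of weights in every dimension, with a depth that must grow with the smoothness. The fast rates of Yarotsky and Zhevnerchuk~\cite{yz} concern continuous signals and deep networks that mix ReLU and sine.

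We prove that the bounded networks of Equation~\ref{e-network} need no additional depth.
\begin{itemize}
\item A sum of $N$ polynomial patches with curved edges, at arbitrary dyadic positions and scales, is resolved at scale $\eps$ with width $\sqrt N\,\eps^{-o(1)}$. The input neurons can be chosen without seeing the signal. This is our main result (Theorem~\ref{t-main}, Sec~\ref{s-patches}).

\item Any deep sine or ReLU network of fixed size, with weights up to $1/\eps$, is approximated uniformly within $\eps$ with width $\eps^{-o(1)}$ (Sec~\ref{s-deep}).

\item For signals with $C^r$ pieces and a $C^s$ edge, the least width that guarantees $L^p$ error $\eps$ is
$$\eps^{-\gamma/2+o(1)},\qquad \gamma=\max\Big\{\frac dr,\ \frac{p(d-1)}{s}\Big\}.$$
The lower bound allows arbitrary frequencies (Sec~\ref{s-width}). In particular, convergence faster than any algebraic rate holds at fixed depth, in every dimension, and across curved edges (Sec~\ref{s-rates}).

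\item Input frequencies parallel to the axes cannot achieve these rates (Sec~\ref{s-init}). For the square wave, a logarithmic width formula is correct up to taking a cube (Sec~\ref{s-square}).
\end{itemize}
These are asymptotic existence results. Their constants are large, and we do not claim that gradient descent finds the networks.

Throughout, $0<\eps\le\frac14$ and $\ell=\lceil\log_2(1/\eps)\rceil$. The positive constants $C,c$ depend only on $d$ and on the data declared fixed, and may change from line to line. The same applies to the constant in
$$\rho(t)=\exp\exp\big(C\sqrt{\log t}\big),\qquad t\ge2.$$
Thus $\rho(t)$ absorbs $t^C$ and $\rho(t^C)^C$. Note that $\rho(\ell)=\exp(\ell^{o(1)})=\eps^{-o(1)}$.

\section{Sinusoidal Neurons on a Grid}

This section shows how sinusoidal neurons test inequalities on a grid of pixels, and how such a test extends to the points between the pixels.

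It is convenient to use complex neurons. Let $\e(t)=e^{2\pi it}$, and let $\Omega$ be a nonempty finite list of vectors, with repetitions allowed. An \textit{$\Omega$-neuron} is a function $\e(u)$ whose \textit{phase} is
$$u(x)=b+\operatorname{Re}\sum_{\xi\in\Omega}a_\xi\,\e(\ip{\xi}{x}),\qquad b\in\R,\quad a_\xi\in\mathbb C,\quad |a_\xi|\le1.$$
Let $\NN(\Omega,m)$ be the set of combinations of at most $m$ such neurons with complex coefficients of modulus at most $1$. Writing $\sqcup$ for concatenation, we have
\begin{align}\label{e-algebra}
\begin{split}
\NN(\Omega,m)+\NN(\Omega,m')&\subset\NN(\Omega,m+m'),\\
\NN(\Omega,m)\cdot\NN(\Omega',m')&\subset\NN(\Omega\sqcup\Omega',mm').
\end{split}
\end{align}
So networks can be \textit{multiplied} without adding a layer. An affine substitution changes $\Omega$ only through its linear part. The real part of an element of $\NN(\Omega,m)$ is a bounded network of width at most $14|\Omega|+m$. Indeed, as $2\pi<7$, it suffices to take seven copies of a sine and of a cosine for each $\xi$.

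We use one smoothing kernel. For an integer $R\ge1$, let $\kappa$ be the probability density proportional to $(\sin(4\pi t)/4\pi t)^{2R}$. Its Fourier transform is supported in $[-4R,4R]$. Before normalization, its integral is at least $\frac14(2/\pi)^{2R}$ over $|t|\le\frac18$ and at most $\frac12\pi^{-2R}$ over $|t|\ge\frac14$. Hence $\kappa$ has mass at most $2^{-R}$ outside $[-\frac14,\frac14]$.

Convolving $\kappa$ with the indicator of $\{t:\dist(t,1+2\Z)<\frac12\}$ gives a function $\beta(t)=\frac12+\sum_{j=1}^{8R}\beta_j\cos(\pi jt)$ with $|\beta_j|\le1$. It satisfies $0\le\beta\le1$ and
\begin{align}\label{e-beta}
|\beta(t)-\sigma|\le2^{-R}\quad\text{if }\sigma\in\{0,1\}\text{ and }\dist(t,\sigma+2\Z)\le\tfrac14.
\end{align}

\subsection{Straight edges}

Let $\sqw$ be the \textit{square wave} of period $2$, equal to $0$ on $[-1,0)$ and to $1$ on $[0,1)$.

\begin{theorem}\label{t-square}
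For each integer $R\ge2$ there are a list $\Omega$ of at most $CR^3$ numbers in $\frac12+\Z$ and a function $f\in\NN(\Omega,CR)$ such that $0\le f\le1$ and
$$|f(x)-\sqw(x)|\le2^{-R}\quad\text{whenever }\dist(x,\Z)\ge2^{-R}.$$
\end{theorem}

The input neurons locate the jump precisely but get its height only roughly right, and the hidden layer corrects the height. For the first task we sample frequencies with probability about $1/k$, as in Bourgain's construction of small sine sums~\cite{bourgain}.

\begin{proof}
The Fej\'er mean of $\sqw$ of order $M=C2^R$ is within $\frac18$ of $\sqw$ wherever $\dist(x,\Z)\ge2^{-R}$. It has the form $v(x)=\frac12+\sum v_k\sin(\pi kx)$, summed over odd $k\le M$, with $0\le v_k\le 2/(\pi k)$. Thus $W=\sum v_k\le CR$. Draw $k_1,\dots,k_n$ independently with probabilities $v_k/W$, and put
$$u(x)=\frac12+\frac Wn\sum_{j=1}^n\sin(\pi k_jx).$$
For each $x$, Hoeffding's inequality bounds the probability of $|u(x)-v(x)|>\frac1{16}$ by $2\exp(-n/(512W^2))$. The function $u-v$ is $2\pi MW$-Lipschitz. A union bound over $CMW$ points of a period therefore gives, for $n=CR^3$, a choice with $|u-v|\le\frac18$ everywhere. By Equation~\ref{e-beta}, $f=\beta(u)$ has the required values. It is a combination of the functions $\e(ju/2)$, $|j|\le8R$. These are neurons for the list $(k_j/2)$, since we may assume $4RW/n\le1$.
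\end{proof}

\subsection{From the grid to the continuum}

A network designed on a grid may oscillate wildly between the grid points. The next result repairs this without adding a layer. It may be applied to only some of the variables, or to all of them ($d'=0$).

\begin{theorem}\label{t-lift}
Let $G\in\NN(\Omega,m)$ be a function of $(x,y)\in\R^{d'}\times\R^d$, and let $R\ge1$ be an integer. There are a list $\Omega'$, depending only on $\Omega$ and $R$, with $|\Omega'|\le CR^d|\Omega|$, and $f\in\NN(\Omega',6^dm)$ such that, for $\eta=Cm|\Omega|2^{-R}$:
\begin{itemize}
\item[(a)] $f(x,y)$ is within $\eta$ of the convex hull of $\{G(x,Y):Y\in\Z^d,\ |Y-y|_\infty\le1\}$;
\item[(b)] $|f(x,y)-G(x,Y)|\le\eta$ if $Y\in\Z^d$ and $|Y-y|_\infty\le\frac14$.
\end{itemize}
\end{theorem}

\begin{proof}
For $\sigma\in\{0,1\}^d$, let $[y]_\sigma$ be the point of $\sigma+2\Z^d$ nearest to $y$, with ties rounded up. Call $\sigma$ \textit{good} for $y$ if $|y-[y]_\sigma|_\infty<\frac34$. Define
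$$\chi_0=\cos^2(\pi\beta/2),\qquad\chi_1=\sin^2(\pi\beta/2),\qquad\chi_\sigma(y)=\prod_{i}\chi_{\sigma_i}(y_i).$$
The $\chi_\sigma$ are nonnegative and sum to $1$. By Equation~\ref{e-beta}, $\chi_\sigma(y)\le2^{1-R}$ if $\sigma$ is not good for $y$. Since $\chi_0,\chi_1=\frac12\pm\frac14(\e(\beta/2)+\e(-\beta/2))$, all the $\chi_\sigma$ belong to $\NN(\Omega_\chi,3^d)$ for one list with $|\Omega_\chi|=8dR$.

Write $G=\sum c_i\e(u_i)$. Let $u_i^\sigma$ be the convolution in $y$ of $u_i(x,[y]_\sigma)$ with $\kappa_d(y)=\prod\kappa(y_j)$. For $(\xi,\zeta)\in\Omega$ we have $\e(\ip{\zeta}{[y]_\sigma})=\e(\ip{\zeta}{y})E(y)$, where $E$ is $2\Z^d$-periodic and $|E|=1$. The convolution of this function with $\kappa_d$ is
$$\sum_{j\in\frac12\Z^d}\widehat E(j)\,\widehat{\kappa_d}(\zeta+j)\,\e(\ip{\zeta+j}{y}).$$
The coefficients have modulus at most $1$, and vanish unless $\zeta+j\in[-4R,4R]^d$. So all the $\e(u_i^\sigma)$ are neurons for one list of length at most $(16R+1)^d|\Omega|$. By Equation~\ref{e-algebra},
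$$f=\sum_\sigma\chi_\sigma\sum_ic_i\,\e(u_i^\sigma)$$
has the stated size.

If $\sigma$ is good for $y$, then $[\,\cdot\,]_\sigma$ is constant on $y+[-\frac14,\frac14]^d$, and so $|u_i^\sigma(x,y)-u_i(x,[y]_\sigma)|\le2d|\Omega|2^{-R}$. Together with the bound on the remaining $\chi_\sigma$, this gives
$$\Big|f(x,y)-\sum_\sigma\chi_\sigma(y)\,G(x,[y]_\sigma)\Big|\le Cm|\Omega|2^{-R},$$
which proves (a). In case (b), the only good $\sigma$ is the parity of $Y$, and we use $|G|\le m$ to discard the others.
\end{proof}

\subsection{Curved edges}

Theorem~\ref{t-square} works because the amplitudes of a straight edge have a logarithmic sum. For a disc, that sum grows like a power of the resolution, and sampling is no longer efficient. We use arithmetic instead.

Let $V_P$ be the space of sums $F=\sum_{q\le P}F_q$, where $F_q:\Z^d\to\R$ has period $q$ in each coordinate. Then $V_P\cdot V_{P'}\subset V_{PP'}$. We call $\e(F)$ a \textit{residue neuron} of order $P$. Replace each $F_q$ by its fractional part $\{F_q\}$ and take its discrete Fourier expansion. This shows that $\e(F)$ is the restriction to $\Z^d$ of an $\Omega_P$-neuron, where $\Omega_P$ lists the vectors $j/q$ with $q\le P$ and $j\in\{0,\dots,q-1\}^d$. Note that $|\Omega_P|\le P^{d+1}$.

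A function on a subset of $\Z^d$ has \textit{cost} at most $P$ if it is a combination of at most $P$ residue neurons of order $P$, with coefficients of modulus at most $1$. It then extends to an element of $\NN(\Omega_P,P)$. The cost is subadditive and submultiplicative.

Residue neurons compute polynomial phases, by the Chinese remainder representation familiar from circuit complexity~\cite{bch}. Let $M=\operatorname{lcm}(1,\dots,P)$, so that $M\ge2^{P-1}$~\cite{nair}. The integers $M/q$ have no common factor, hence $1/M=\sum_{q\le P}n_q/q$ with $n_q\in\Z$. For every polynomial $A$ with integer coefficients,
\begin{align}\label{e-crt}
\frac{A(X)}M\equiv F_A(X):=\sum_{q\le P}\Big\{\frac{n_qA(X)}q\Big\}\pmod1,
\end{align}
where $F_A\in V_P$ and $0\le F_A<P$. It remains to extract a sign, which is the key step.

\begin{theorem}\label{t-sign}
For every $P\ge2$ and $F\in V_P$, the indicator $\one[F\ge0]$ has cost at most $\rho(P)$ on $\Z^d$.
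\end{theorem}

The representation is exact, although $F$ may take exponentially many values. The proof combines three known devices. The passage from inequalities to equalities follows Hansen and Podolskii~\cite{hp}. The step that guesses carries and sums squares was used by Abboud, Lewi, and Williams~\cite{alw}, and has its origin in Behrend's progression-free sets~\cite{behrend}. Iterating it is Rankin's idea~\cite{rankin}; see~\cite{hpsss} for a version in communication complexity. What makes these devices available here is that squaring an element of $V_P$ asks for more input neurons, and for no new layer.

We first recall the classical bound on integer weights~\cite{mtt}.

\begin{lemma}\label{l-integer}
Let $\mathcal A\subset\Z^T$ consist of vectors with entries bounded by $U\ge1$, and let $z\in\R^T$. There is $z'\in\Z^T$ with $|z'|_\infty\le(TU)^T$ such that, for all $a\in\mathcal A$, $\ip a{z'}\ge0$ if and only if $\ip az\ge0$.
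\end{lemma}

\begin{proof}
Impose $\ip a\cdot\ge0$ when $\ip az\ge0$, and $\ip a\cdot\le-1$ otherwise. This polyhedron contains a multiple of $z$. A minimal face of it is an affine space defined by turning some of the inequalities into equalities. Cramer's rule gives a point of that face with a common positive integer denominator and integer numerators bounded by $T!\,U^T$. Take $z'$ to be the vector of numerators.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-sign}]
Say that $F$ has \textit{order} $P$ and \textit{height} $H$ if $F=\sum_{q\le P}F_q$ with $F_q$ integer-valued, of period $q$, and $\sum\|F_q\|_\infty\le H$. Heights add under sums and multiply under products. Apply Lemma~\ref{l-integer} to the vector of all values of the $F_q$, with $T\le P^{d+1}$ and $U=1$. We may then assume that $F$ has height $2^w$ for an integer $w$ with $P\le w\le P^C$.

\smallskip
\textit{Step 1: equalities.} Let $F^{(j)}=\sum_q\lfloor F_q/2^j\rfloor$. Then $0\le F^{(j)}-2F^{(j+1)}\le P$ and $F^{(w)}\le P$. So the sets $\{F^{(j)}\ge0\}$ decrease with $j$. Where $F^{(j)}\ge0>F^{(j+1)}$, both values lie in $[-P,P]$. Therefore
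$$\one[F\ge0]=\sum_{a=0}^P\one[F^{(j)}=a]\Big|_{j=w}+\sum_{j=0}^{w-1}\sum_{a=0}^P\sum_{a'=1}^P\one[F^{(j)}=a]\,\one[F^{(j+1)}=-a'].$$
It now suffices to bound the cost of $\one[F=0]$ for $F$ of order $P$ and height $2^{w+1}$.

\smallskip
\textit{Step 2: lowering the height.} Let $F$ have order $P$ and height $H\ge1$. Given an integer $D\ge2$, put $B=\lfloor H^{1/D}\rfloor+1\le2H^{1/D}$. Expand each $|F_q(X)|$ in base $B$, give the digits the sign of $F_q(X)$, and sum over $q$. This writes $F=\sum_{i=0}^{D-1}S_iB^i$, where each $S_i$ has order $P$ and height $P(B-1)$.

Now $F(X)=0$ if and only if there are integer \textit{carries} $z_0,\dots,z_D$ with
$$z_0=z_D=0,\qquad S_i(X)+z_i=Bz_{i+1}\quad(0\le i<D).$$
The carries are unique, and $|z_i|\le P$ by induction on $i$. Summing over the at most $(2P+1)^D\le P^{3D}$ possible sequences, we obtain
\begin{align}\label{e-carries}
\one[F=0]=\sum_z\one\Big[\sum_{i=0}^{D-1}(S_i+z_i-Bz_{i+1})^2=0\Big].
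\end{align}
Each sum of squares has order $P^2$ and height $D(2PB)^2\le16DP^2H^{2/D}$.

\smallskip
\textit{Step 3: iteration.} Let $\nu=\lceil\sqrt{\log_2(w+1)}\,\rceil$, $D=2^{\nu+1}$, and $P_j=P^{2^j}$. Apply Equation~\ref{e-carries} $\nu$ times. After $j$ rounds the order is $P_j$ and the height is $H_j$, where we may take
$$\log_2H_{j+1}=L+2^{-\nu}\log_2H_j,\qquad L=\log_2(16DP_\nu).$$
Thus $\log_2H_\nu\le2L+2^{-\nu^2}(w+1)\le2L+1$. We are left with at most $\prod_{j<\nu}P_j^{3D}\le P_\nu^{3D}$ terms $\one[F'=0]$, each with $F'\in V_{P_\nu}$ integer-valued and $|F'|<Q:=\lfloor H_\nu\rfloor+1$. For such a term,
$$\one[F'=0]=\frac1Q\sum_{j=0}^{Q-1}\e(jF'/Q).$$
The total cost is at most $P_\nu^{3D}Q\le P^{C4^\nu}$. Since $4^\nu\le\exp(C\sqrt{\log P})$, this is at most $\rho(P)$.
\end{proof}

We also need to turn a phase into an output value. Write $\arcsin z=\sum_{j\ge0}\theta_jz^{2j+1}$, where $\theta_j>0$ and $\sum\theta_j=\pi/2$, and let $\Theta_R(t)=\sum_{j<R}\theta_j\sin^{2j+1}t$. Then $|\Theta_R|\le2$ and
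\begin{align}\label{e-arcsine}
|\Theta_R(t)-t|\le Ce^{-cR}\quad\text{for }|t|\le\tfrac32.
\end{align}
This is an odd trigonometric polynomial of degree less than $2R$, whose complex coefficients have modulus at most $\pi/4$. So $\Theta_R(F)$ has cost at most $P+4R$ for $F\in V_P$.

\begin{corollary}\label{c-poly}
Fix $C_0$. Let $\Gamma=\{0,\dots,K-1\}^d$ with $K\le2^{C_0\ell}$, let $2^{-C_0\ell}\le\eta\le1$, and let $\phi$ be a real polynomial of degree at most $\ell$.
\begin{itemize}
\item[(a)] $\one[\phi\ge0]$ has cost at most $\rho(\ell)$ on $\Gamma$.
\item[(b)] Some function of cost at most $\ell^C$, bounded by $2$, is within $\eta$ of $\phi$ at every point of $\Gamma$ where $|\phi|\le1$.
\end{itemize}
\end{corollary}

\begin{proof}
There are at most $(\ell+1)^d$ monomials, each bounded by $K^\ell$ on $\Gamma$. By Lemma~\ref{l-integer}, some integer polynomial $A$ satisfies $\one[A\ge0]=\one[\phi\ge0]$ and $|A|\le2^{\ell^C}$ on $\Gamma$. Choose $P\le\ell^C$ so that $|A|<M/2$ there. By Equation~\ref{e-crt}, $A\ge0$ exactly when $\{F_A\}<\frac12$. Thus
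$$\one[\phi\ge0]=\sum_{j=0}^{P-1}\big(\one[F_A\ge j]-\one[F_A\ge j+\tfrac12]\big),$$
and Theorem~\ref{t-sign} gives (a).

For (b), round the coefficients of $\phi/2\pi$ to multiples of $1/M$. For a suitable $P\le\ell^C$, this gives an integer polynomial $A$ with $|\phi-2\pi A/M|\le\eta/2$ on $\Gamma$. Take $\Theta_R(2\pi F_A)=\Theta_R(2\pi A/M)$ with $R=C\ell$.
\end{proof}

\section{Compressing signals into one hidden layer}

We now assemble these neurons into networks for two kinds of signals: adaptive piecewise polynomials and deep networks.

\subsection{Sums of patches}\label{s-patches}

Let $I\subset\I$ be a half-open dyadic cube. Polynomials $\psi_1,\dots,\psi_k$ cut $I$ into at most $2^k$ regions, according to the conditions $\psi_i\ge0$ or $\psi_i<0$. A \textit{patch} on $I$ with $k$ \textit{edges} is a function bounded by $1$ that vanishes outside $I$ and is a polynomial on each region. Its \textit{degree} is the largest degree of all the polynomials involved. Sums of patches include sparse voxel octrees, Haar expansions, and the surflet expansions of~\cite{surflets}.

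We say that $f$ \textit{resolves} $g$ \textit{at scale} $\eps$ if, for every $x\in\I$, the value $f(x)$ is within $\eps$ of the convex hull of $\{g(x'):x'\in\I,\ |x'-x|_\infty\le\eps\}$. So $f$ crosses each jump within distance $\eps$ and overshoots it by at most $\eps$. This excludes the Gibbs phenomenon.

\begin{theorem}\label{t-main}
Fix $k$. Let $g$ be a sum of $N$ patches with $k$ edges and degree at most $\ell$, on distinct dyadic cubes of side at least $\eps$. Then $g$ is resolved at scale $\eps$ by a bounded network of width at most
$$\sqrt N\,\rho(\ell)=\sqrt N\,\eps^{-o(1)}.$$
If $k=0$, width $\sqrt N\,\ell^C$ suffices. The input neurons can be drawn from a distribution depending only on $d,k,N,\eps$, and each such $g$ is then resolved with probability at least $1-\eps$.
\end{theorem}

The cubes may be nested, and their positions are stored in the hidden layer along with the polynomials. To get $\sqrt N$ rather than $N$, we let each hidden neuron serve many patches, so that the hidden matrix acts as a hash table. Explicit hash tables are used in neural fields by M\"uller et al.~\cite{ngp}, and our hash function is that of Karp and Rabin~\cite{kr}. A square root of the same kind is known for memorizing $N$ points with ReLU networks~\cite{ysj}.

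\begin{proof}
Write $g=\sum_tg_t$, with $g_t$ a patch on $I_t$, and note that $N\le2\eps^{-d}$. Put $K=2^{\ell+2}$, $\Gamma_K=K^{-1}\{0,\dots,K-1\}^d$, and $\eta=\eps/(4N)$. Let $\varrho$ stand for $\rho(\ell)$, or for $\ell^C$ if $k=0$. All sizes below are at most $2^{C\ell}$, so Theorem~\ref{t-lift} with $R=C\ell$ has error at most $\eta$.

\smallskip
\textit{Step 1: one patch.} The indicator of $I_t$ is a product of $2d$ functions $\one[x_i\ge a]$ or $\one[x_i<a]$, with $a\in K^{-1}\Z\cap[0,1]$. On $\Gamma_K$ these equal $\sqw(\pm(x_i-a+\frac1{2K}))$, whose argument is at distance at least $\frac1{2K}$ from $\Z$. Approximate them by Theorem~\ref{t-square} with $R=C\ell$. Treat the edges and the polynomial values by Corollary~\ref{c-poly}, in the variable $X=Kx$. A patch is a sum of $2^k$ products of $2d+k+1$ such factors.

By Equation~\ref{e-algebra}, there are $\Omega$ and $m$, independent of $g$, with $|\Omega|,m\le\varrho$, and functions $f_t\in\NN(\Omega,m)$ such that $|f_t-g_t|\le\eta$ on $\Gamma_K$. Every coefficient of modulus at most $1$ is a sum of two unimodular numbers. We may therefore write
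$$f_t=\sum_{i=1}^{2m}\e(u_{t,i}),$$
with all biases in $[0,1)$. The zero function can also be written in this form.

\smallskip
\textit{Step 2: hashing.} Divide the patches into at most $2^d(\ell+1)$ \textit{classes}, by the side $h$ of the cube and the parity of its position. Within a class the cubes are disjoint, and their centers are $z+2hY_t$ for a common $z$ and distinct $Y_t\in\{0,\dots,K-1\}^d$. With $\lambda=(1,K,\dots,K^{d-1})$, the \textit{keys} $\ip\lambda{Y_t}$ of a class are distinct integers in $[0,K^d)$.

Draw $\nu=\lceil\log_2(N/\eps)\rceil$ primes independently and uniformly among the first $\lceil\sqrt N\rceil$ primes. Each is at most $C\ell\sqrt N$. Two distinct keys are congruent modulo at most $d\log_2K$ primes. Put $\mu=2d\sqrt N\log_2K$. By Markov's inequality, a random prime makes a given key congruent to $\mu$ or more other keys of its class with probability at most $\frac12$. So, with probability at least $1-N2^{-\nu}\ge1-\eps$, every patch can be assigned one of the $\nu$ primes for which this does not happen. Each class then splits into at most $\nu\lceil\mu\rceil\le C\ell^2\sqrt N$ \textit{groups}, where the patches of a group have the same prime $q$ and distinct keys modulo $q$.

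\smallskip
\textit{Step 3: one class.} Consider a group with prime $q$, and introduce a variable $Y\in\Z^d$. If $\ip\lambda Y$ is congruent to the key of a patch $t$ of the group, put $u_i(x,Y)=u_{t,i}(x)$. Otherwise use the phases of the zero function. The bias and the coefficients of $u_i$ are now $q$-periodic functions of $\ip\lambda Y$, bounded by $1$. Their discrete Fourier expansions show that $\e(u_i)$ is the restriction of a neuron with frequencies
$$(\xi,\ j\lambda/q),\qquad\xi\in\Omega\sqcup(0),\quad0\le j<q.$$
This list depends on the group only through $q$.

Summing over $i$ and over the groups of the class, we get $G\in\NN(\Omega^*,m^*)$ with $|\Omega^*|,m^*\le\sqrt N\varrho$. Here $\Omega^*$ is the concatenation of the lists of the $\nu$ primes. For every $Y\in\Z^d$,
$$G(x,Y)=\sum_{t\in S(Y)}f_t(x),$$
where $S(Y)$ is a subset of the class, and $t\in S(Y_t)$ for each $t$ in the class.

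Apply Theorem~\ref{t-lift} in the second variable and substitute $y=(x-z)/(2h)$. Let $N'\ge1$ be the size of the class and let $x\in\Gamma_K$. If $x\in I_t$ for some $t$ in the class, then $|y-Y_t|_\infty\le\frac14$ and $|G(x,Y_t)-g_t(x)|\le N'\eta$, and we use (b). Otherwise $|G(x,Y)|\le N'\eta$ for all $Y$, and we use (a). In both cases the resulting function is within $2N'\eta$ of the sum of the class.

\smallskip
\textit{Step 4: leaving the grid.} The list obtained in Step 3 depends on the class only through $h$. Concatenate the lists of all the possible sides, and add the classes. We obtain a function $G_0$, with list length and number of neurons at most $\sqrt N\varrho$, such that $|G_0-g|\le2N\eta=\eps/2$ on $\Gamma_K$.

Apply Theorem~\ref{t-lift}(a) to $y\mapsto G_0(y/K)$, and substitute $y=(K-3)x+(1,\dots,1)$. For $x\in\I$, every integer point $Y$ with $|Y-y|_\infty\le1$ satisfies $Y/K\in\Gamma_K$ and $|Y/K-x|_\infty\le3/K\le\eps$. The real part of the result therefore resolves $g$ at scale $\eps$. Its input neurons depend only on $d,k,N,\eps$ and the random primes.
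\end{proof}

\subsection{Deep networks}\label{s-deep}

By a \textit{deep network with $S$ neurons} we mean an affine function $g$ of $x,h_1,\dots,h_S$, where each $h_j$ is the sine or the ReLU of an affine function of $x,h_1,\dots,h_{j-1}$. Any depth up to $S$ is allowed.

\begin{theorem}\label{t-deep}
Fix $S$ and $\delta>0$. Let $g$ be a deep network with $S$ neurons and weights of absolute value at most $1/\eps$, such that $|g|\le1$ on $\I$. There is a bounded network $f$ of width at most $C\eps^{-\delta}$ with $|f-g|\le\eps$ on $\I$. Its input neurons depend only on $d,S,\delta,\eps$.
\end{theorem}

Such a $g$ can oscillate at frequency $\eps^{-S}$, so we cannot afford to cut its domain into patches. We cut the \textit{range} of each neuron instead. By comparison, a ReLU network of fixed depth needs a fixed power of $1/\eps$ units even to approximate $\sin x$~\cite{yarotsky}.

\begin{proof}
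The activations are $1$-Lipschitz. Hence there is $L=\eps^{-C_1}$, with $C_1$ depending only on $d$ and $S$, such that $g$ is $L$-Lipschitz for $|\cdot|_\infty$, and an error of at most $\eta$ in each activation changes $g$ by at most $L\eta$. Put $\eta=\eps/(4L)$, $K=\lceil12L/\eps\rceil$, and $\Gamma=\{0,\dots,K-1\}^d$. Choose an integer $D$, depending only on $d,S,\delta$, with $\eta^{-(d+1)S/D}\le\eps^{-\delta/2}$.

We evaluate the neurons in order at $x=X/K$, $X\in\Gamma$, with an error of at most $\eta$ in each activation. We maintain a partition of $\Gamma$ into \textit{cells}, and an order $P$, with two properties. Each cell is defined by inequalities $F\ge0$ or $F<0$ with $F\in V_P$. On each cell, the coordinates and all the values computed so far agree with elements of $V_P$.

To start, take $P=C\ell$ with $M\ge K$, and apply Equation~\ref{e-crt} to $A=X_i$. On the set $\{j\le F_A<j+1\}$ we have $X_i=M(F_A-j)$. This gives at most $P^d$ cells, each defined by $2d$ inequalities.

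On a given cell, the argument of the next neuron is $2\pi F$ for some $F=\sum F_q\in V_P$. For a ReLU, split the cell by the sign of $F$. For a sine, replace $F$ by $F'=\sum\{F_q\}\in[0,P)$. Cut $[0,P)$ into at most $CP\eta^{-1/D}$ half-open intervals, on each of which $\sin(2\pi t)$ is within $\eta$ of a Taylor polynomial of degree less than $D$. Split the cell by the interval that contains $F'$. On each new cell the computed value is a polynomial in $F'$, so it lies in $V_{P^D}$.

After $S$ steps we have $P\le\ell^C$ and at most $\ell^C\eta^{-S/D}$ cells, each defined by at most $2(d+S)$ inequalities. On each cell $Z$, some $F_Z\in V_P$ is within $\eps/4$ of $g(X/K)$. By Theorem~\ref{t-sign} and Equation~\ref{e-arcsine} with $R=C\ell$, the function
$$\sum_Z\one_Z\,\Theta_R(F_Z)$$
is within $\eps/2$ of $g(X/K)$ on $\Gamma$ and has cost at most $P^*=\rho(\ell)\eta^{-S/D}$. Extend it to $\I$ as in Step 4 of the previous proof. This adds an error of at most $\eps/4+3L/K\le\eps/2$. The width is at most $\ell^C(P^*)^{d+1}\le C\eps^{-\delta}$.
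\end{proof}

\section{Applications}

\subsection{Network width}\label{s-width}

Fix $r>0$, $s\ge1$, $1\le p<\infty$, and $\Lambda\ge2$. We consider signals on $\I$ with an implicitly defined edge:
\begin{align}\label{e-signal}
\begin{gathered}
g=g_+\one[\psi\ge0]+g_-\one[\psi<0],\\
|g_\pm|\le1,\qquad\operatorname{vol}\{|\psi|\le t\}\le\Lambda t\quad\text{for all }t>0.
\end{gathered}
\end{align}
The volume condition holds for some $\Lambda$ whenever $\psi$ is $C^1$ on the closed cube and $\nabla\psi\ne0$ on its zero set. Let $\|\cdot\|_{C^r}$ be the H\"older norm, that is, the maximum of the sup norms of the derivatives of order less than $r$ and the H\"older seminorms of the highest ones. Let $\mathcal F$ be the class of these signals with $\|g_\pm\|_{C^r}\le1$ and $\|\psi\|_{C^s}\le\Lambda$. Define $n(\eps)$ as the least $n\ge1$ such that every $g\in\mathcal F$ is within $\eps$, in $L^p(\I)$, of a bounded network of width $n$.

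\begin{theorem}\label{t-width}
With $\gamma=\max\{d/r,\ p(d-1)/s\}$, we have
$$c\,\eps^{-\gamma/2}\,\ell^{-1/2}\le n(\eps)\le\eps^{-\gamma/2}\rho(\ell).$$
\end{theorem}

The number $\gamma$ is the exponent of the metric entropy of $\mathcal F$. So all the $n^2$ hidden weights can be put to use, up to a subpolynomial factor. It also follows that the exponent of $N$ in Theorem~\ref{t-main} is optimal.

\begin{proof}[Proof of the upper bound]
Let $h_0$ and $h_1$ be the largest powers of two not exceeding $\eps^{1/r}$ and $\min\{h_0,\eps^{p/s}\}$, respectively. Start from the cubes of side $h_0$, and repeatedly subdivide those whose closure meets $\{\psi=0\}$, down to side $h_1$. Such cubes of side $h$ lie in $\{|\psi|\le Ch\}$, so there are at most $Ch^{1-d}$ of them. The number of final cubes is thus
$$N\le C\big(h_0^{-d}+\ell h_1^{1-d}\big)\le C\ell\eps^{-\gamma}.$$

On each final cube, replace $g_\pm$ by Taylor polynomials, divided by $1+C\eps$ to keep them bounded by $1$. The error is at most $C\eps$. If the closure of the cube meets $\{\psi=0\}$, also replace $\psi$ by a Taylor polynomial, with error at most $C\eps^p$. On the other cubes $\psi$ has constant sign. We obtain a sum $\tilde g$ of $N$ disjoint patches with one edge, such that $|\tilde g-g|\le C\eps$ wherever $|\psi|>C\eps^p$.

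By Theorem~\ref{t-main}, a network $f$ of width $\sqrt N\rho(\ell)$ resolves $\tilde g$ at a scale $\eps^{C}\le\min\{h_1,\eps^p\}$. After enlarging $C$, we get $|f-g|\le C\eps$ wherever $|\psi|>C\eps^p$. On the remaining set, of volume at most $C\eps^p$, we have $|f-g|\le3$. Thus $\|f-g\|_p\le C\eps$, and we rescale $\eps$.
\end{proof}

For the lower bound we cannot simply round the parameters, because the frequencies range over all of $\R^d$. We use Novello's expansion instead. For a bounded network, Equation~\ref{e-bessel} reads $f(x)=\operatorname{Im}\sum_\bk z_\bk e^{i\ip{\omega_\bk}x}$, with $z_\bk$ independent of $\omega$. The bound on the Bessel functions gives $\sum_k2^{|k|}|J_k(a)|\le2e-1<5$ for $|a|\le1$. Hence $\sum_\bk2^{|\bk|_1}|z_\bk|\le n5^n\le10^n$. Since $\sum_\bk2^{-|\bk|_1}=3^n$, the set $\mathcal K=\{\bk:2^{|\bk|_1}\le10^n/\eta\}$ satisfies
\begin{align}\label{e-truncation}
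|\mathcal K|\le30^n/\eta,\qquad\sum_{\bk\notin\mathcal K}|z_\bk|\le\eta.
\end{align}
Let $\E_h$ denote averaging over the dyadic cubes of side $h$.

\begin{lemma}\label{l-entropy}
For $\eta,h\le\frac12$, the bounded networks of width $n$ can be divided into at most $\exp\big(Cn^2\log\frac n{\eta h}\big)$ sets, so that $\|\E_hf-\E_hf'\|_\infty\le C\eta$ for $f,f'$ in the same set.
\end{lemma}

\begin{proof}
Take the biases in $[0,2\pi)$, and round $a,b,c,\varphi$ toward zero to multiples of $\eta/n^2$. This changes $f$ by at most $4\eta$, whatever $\omega$ is, and leaves $(Cn^2/\eta)^{n^2+3n}$ choices. Fix one of them, and with it the $z_\bk$.

Let $\tau=\eta/10^n$. In the space $\R^{nd}$ of frequencies, consider the hyperplanes
$$(\omega_\bk)_i=j\tau,\qquad\bk\in\mathcal K\setminus\{0\},\quad1\le i\le d,\quad j\in\Z,\quad|j|\le\lceil2/(h\tau^2)\rceil.$$
Their number $H$ satisfies $\log H\le C(n+\log\frac1{\eta h})$, and their arrangement has at most $(2H+1)^{nd}$ faces. Suppose that $\omega$ and $\omega'$ lie in the same relatively open face, and let $\bk\in\mathcal K$. Either $|\omega_\bk-\omega'_\bk|_\infty\le\tau$, or both vectors have a coordinate of modulus at least $2/(h\tau)$. In the first case the two harmonics differ by at most $d\tau$ on $\I$. In the second, both have averages of modulus at most $\tau$ on every cube of side $h$. So the averages of the two networks differ by at most $2\eta+10^n\cdot2d\tau\le C\eta$.
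\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t-width}]
We may assume that $\eps$ is small. For small $\eta$, the unit ball of $C^r([0,1]^d)$ contains $\exp(c\eta^{-d/r})$ functions that are $\eta$-separated in $L^1$~\cite{clements}. We use this twice. First, take $g_+=g_-$ in that ball. Second, if $d\ge2$, take $g_+=1$, $g_-=0$, and $\psi=x_d-\frac12-\frac12\phi(x_1,\dots,x_{d-1})$ with $\|\phi\|_{C^s}\le1$, in which case $\|g-g'\|_p^p=\frac12\|\phi-\phi'\|_1$. It follows that $\mathcal F$ contains $\exp(c\eps^{-\gamma})$ signals that are $6\eps$-separated in $L^p$.

For $g\in\mathcal F$ we have $\|\E_hg-g\|_p\le C(h^{\min\{r,1\}}+h^{1/p})$, which is at most $\eps$ for some dyadic $h\ge\eps^C$. As $\E_h$ is a contraction, $\|f-g\|_p\le\eps$ implies $\|\E_hf-g\|_p\le2\eps$. Apply Lemma~\ref{l-entropy} with $C\eta=\eps$. Networks that approximate two of our separated signals lie in different sets. Hence $c\eps^{-\gamma}\le Cn^2\log(n/\eps)$ for $n=n(\eps)$, which gives the claim.
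\end{proof}

\subsection{Convergence across smooth edges}\label{s-rates}

Letting the smoothness grow, we obtain rates that are usually associated with signals without edges.

\begin{corollary}\label{c-rates}
Fix $1\le p<\infty$ and a signal $g$ as in Equation~\ref{e-signal}. Let $e_n$ be its $L^p$ distance from the bounded networks of width $n$.
\begin{itemize}
\item[(a)] If $g_\pm$ and $\psi$ are $C^\infty$ on the closed cube, then $e_n=O(n^{-t})$ for every $t$.
\item[(b)] If they are analytic near the closed cube, then $e_n\le\exp\big(-(\log n)^{c\log\log n}\big)$ for large $n$.
\item[(c)] If moreover $d=1$, then $e_n\le\exp(-n^c)$ for large $n$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), the proof of the upper bound in Theorem~\ref{t-width} applies with arbitrarily large $r=s$, and $\gamma\to0$. For (b), divide $\I$ into a fixed number of dyadic cubes on which the Taylor series converge geometrically, and truncate them at degree $C\ell$. The same proof, with $N\le C$, gives error $\eps$ with width $\rho(\ell)$. Solving for $\ell$ gives (b). For (c), $\psi$ has finitely many zeros. Subdivide the intervals whose closure contains one, until their length is at most $\eps^p$, and put $\tilde g=0$ on these last intervals. This gives $N\le C\ell$ patches with no edges, hence width $\ell^C$.
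\end{proof}

Repeating each input and hidden neuron $n$ times turns a bounded network of width $n$ into one of width $n'=n^2$ whose hidden and output weights are at most $1/\sqrt{n'}$. Consequently, Corollary~\ref{c-rates} and Theorem~\ref{t-deep} remain true when these weights are confined to the interval $[-\sqrt{6/n'},\sqrt{6/n'}]$ in which they are initialized in~\cite{siren}. We do not know whether the rate in (c) holds for curved edges when $d\ge2$.

\subsection{Frequency initialization}\label{s-init}

Theorem~\ref{t-main} supports the practice of drawing the input frequencies at random and freezing them~\cite{tancik,tuner}. By Theorem~\ref{t-width}, choosing them for each signal would not improve the exponent of the width on $\mathcal F$. Our first layer is built from fractions with small denominators, logarithmically distributed frequencies, and multiples of $\lambda/q$ for a few random primes $q$. The last use of Theorem~\ref{t-lift} folds all of them into the band $|\omega|_\infty\le C\ell/\eps$.

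The choice does matter. The frequencies of the standard \textit{positional encoding}~\cite{nerf} are parallel to the coordinate axes. With them, one hidden layer fails already on a diagonal edge.

\begin{theorem}\label{t-rank}
Let $\Delta=\one[x_1\ge x_2]$ on $[0,1)^2$. The following hold for arbitrary weights.
\begin{itemize}
\item[(a)] If every input frequency of a network $f$ of width $n$ is parallel to an axis, then $\|f-\Delta\|_2\ge1/(\pi\sqrt{2n+1})$.
\item[(b)] Every harmonic sum $f(x)=\sum_{j=1}^nc_j\sin(\omega_jx+\varphi_j)$ with real frequencies satisfies $\|f-\sqw\|_{L^2[-1,1]}\ge1/(\pi\sqrt{2n+1})$.
\end{itemize}
\end{theorem}

\begin{proof}
The function $\Delta$ is the kernel of the Volterra operator, whose singular values are $2/((2j-1)\pi)$, $j\ge1$. By the Schmidt--Eckart--Young theorem, its squared distance from any kernel of rank at most $2n$ is at least $\sum_{j>2n}(\pi j)^{-2}\ge1/(\pi^2(2n+1))$. In (a), each hidden neuron has the form $\sin(u_1(x_1)+u_2(x_2))$, which has rank at most $2$. In (b), the kernel $f(x_1-x_2)$ has rank at most $2n$, and $x_1-x_2$ has density at most $1$ on $[-1,1]$.
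\end{proof}

\subsection{On the square wave}\label{s-square}

We end with the experiment of~\cite{novello}, in which a periodic network with frozen odd multiples of $\pi$ as input frequencies was fitted to the square wave.

\begin{corollary}
The least width $n$ of a bounded network $f$ with $\|f-\sqw\|_{L^2[-1,1]}\le\eps$ satisfies
$$c\log(1/\eps)\le n\le C\log^3(1/\eps).$$
The upper bound is attained with odd multiples of $\pi$ as input frequencies and with $0\le f\le1$.
\end{corollary}

\begin{proof}
Theorem~\ref{t-square} with $R=2\ell+3$ gives the upper bound. Conversely, Equation~\ref{e-truncation} with $\eta=\eps$ turns $f$ into a harmonic sum with at most $30^n/\eps$ terms and $L^2$ error at most $3\eps$. Theorem~\ref{t-rank}(b) then gives $30^n/\eps\ge c\eps^{-2}$.
\end{proof}

A harmonic sum needs $K\asymp\eps^{-2}$ terms for the same accuracy, so the width lies between $c\log K$ and $C\log^3K$. The advantage that Novello observed over the Fourier series is therefore exponential in a power of the width, and it can be had with no overshoot at all.

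\end{document}
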